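# Can spiking fluctuations create metastable states in networks of stochastic integrate-and-fire neurons?

Claude

*Autonomous unpublished manuscript*

## Abstract

Phase diagrams of spiking networks are often drawn from a deterministic mean-field equation, which ignores voltage fluctuations that persist even in an infinite network. We ask whether these fluctuations can produce more multistability than that equation predicts. For homogeneous networks of stochastic leaky integrate-and-fire neurons, we show that the exact bifurcation curve is a spike-triggered average of the mean-field curve, plus an explicit subthreshold term. This yields a non-perturbative bound for a general class of nondecreasing intensity functions, including threshold power laws and exponentials. At any fixed input at which an isolated neuron can fire, the range of couplings with coexisting steady states, counted with multiplicity, is never longer than in mean-field theory. Fluctuations can nevertheless move this range. For exponential intensities with a large threshold θ, the weakest coupling that supports several steady states is asymptotic to 4 ln θ, against the mean-field value θ + 2. For suitably chosen convex intensities, fluctuations produce arbitrarily many linearly stable states where mean-field theory has a single fixed point. They cannot do so if the intensity is everywhere at least one spike per membrane time constant, and this constant is sharp.

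## I. Introduction

Cortical populations dwell in distinct patterns of activity and switch abruptly between them. Models commonly represent these patterns as coexisting stable states of a large network [1]. Which states coexist depends on the nonlinearities of single neurons, and noise can change the answer [2].

Ocker [3] derived a deterministic mean-field equation for stochastic leaky integrate-and-fire (sLIF) networks, whose neurons spike with a voltage-dependent intensity and are then reset. Paliwal, Ocker and Brinkman [4] obtained its phase diagram for threshold power-law and exponential intensities, and found a region in which low- and high-rate states coexist. They also computed one-loop fluctuation corrections to the rate, which can have either sign. For superlinear power laws, these corrections raise the rate of the low state and lower that of the high state. For the threshold-linear intensity, the one-loop theory moves the onset of bistability to stronger coupling [3]. These findings suggest that fluctuations work against multistability. The loop expansion cannot decide whether they do, because the voltage fluctuations remain of order one as the network grows.

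The large-network limit has also been studied rigorously, with attention to its invariant measures [5, 6] and their stability [7]. General conditions for a unique active state include weak coupling [6], or an intensity that dominates the leak together with an input no lower than the reset [7]. These results do not relate the exact phase diagram to the deterministic one, and we know of no general comparison between the two.

Here we give such a comparison. It rests on an identity between the two bifurcation curves, in which the voltage is sampled at spike times. Section II A introduces the model. Sections II B and II C use the identity to bound the total amount of multistability. Sections II D and II E show how much freedom the bound leaves in the location and number of the states. Longer proofs are in the appendices.

## II. Results

### A. Network model and steady-state equations

We use the dimensionless model of Ref. [4]. Each neuron spikes with intensity $\phi(V)$ and is then reset to $0$. In an infinite homogeneous network with input $\mathcal E$, pulse coupling $J$ and population rate $r$, the voltage between spikes obeys $\dot V=-V+\mathcal E+Jr$. We call this system *the network*. We reserve *mean-field theory* for the deterministic approximation

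$$
\frac{d\bar V}{dt}=f(\bar V),\qquad f(v)=\mathcal E-v+(J-v)\phi(v). \tag{1}
$$

**Standing assumption.** The intensity is continuous and nondecreasing on $\mathbb R$. It is positive and $C^1$ on $I=(v_0,\infty)$ and zero elsewhere, where either $v_0=-\infty$ or $v_0$ is at or above the reset.

This covers the threshold power law $\lfloor v-1\rfloor_+^\alpha$ for every $\alpha>0$, and the exponential $e^{v-\theta}$.

Both theories have a quiescent state exactly when $\phi(\mathcal E)=0$. The active fixed points of Eq. (1) are the solutions $v\in I$ of

$$
J=\bar J(v):=v+\frac{v-\mathcal E}{\phi(v)}. \tag{2}
$$

The active steady states of the network follow from renewal theory [3, 4, 6]. Under a constant net input $C\in I$, put

$$
V(t)=C(1-e^{-t}),\qquad \Lambda(s)=\int_0^s\phi(V(t))\,dt .
$$

The inter-spike interval $S$ solves $\Lambda(S)=\xi$, where $\xi$ is a unit exponential variable. Write $T(C)=\mathbb E S$ and $F=1/T$. The self-consistency condition $C=\mathcal E+JF(C)$ then reads

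$$
J=\mathcal J(C):=(C-\mathcal E)\,T(C). \tag{3}
$$

At a steady state, $\mathcal J'=T\,(1-JF')$. We write $\langle\cdot\rangle_C$ for the average over the stationary voltage distribution.

Stability always means linear stability. Let $h_t(v)$ be the expected intensity at time $t$ of a neuron started at $v$ with constant input $C$. The rate responds to input through the kernel $\Theta(t)=\langle\partial_vh_t\rangle_C$ [7]. An active state is *stable* if

$$
\Delta(z)=1-J\int_0^\infty e^{-zt}\,\Theta(t)\,dt \tag{4}
$$

has no zero with $\operatorname{Re}z\ge0$. A quiescent state with $\mathcal E<v_0$ is stable because small voltage perturbations cause no spikes.

### B. Homogeneous networks

Let $U_\xi(C)=V(S)$ be the voltage at which the neuron spikes. We show in Appendix A that

$$
\boxed{\;\mathcal J(C)=\mathbb E\,\bar J\big(U_\xi(C)\big)+B(C)\;} \tag{5}
$$

where

$$
B(C)=\int_0^{v_0}\frac{v-\mathcal E}{C-v}\,dv
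$$

if $v_0$ is finite, and $B=0$ otherwise. We also show that $U_\xi(C)$ is strictly increasing in $C$ for each $\xi$.

Thus every realization of the spiking noise traverses the mean-field curve in the same direction, at its own speed. An average of such traversals cannot descend farther than the curve itself. Descending stretches are what produce coexisting states.

To make this precise, fix an input with $\phi(\mathcal E)>0$. Let $\mathcal N(J)$ count the steady states of the network, and let $\bar{\mathcal N}(J)$ count the fixed points of Eq. (1). Define the *multistable widths*

$$
W=\frac12\int_{\mathbb R}(\mathcal N-1)\,dJ,\qquad \bar W=\frac12\int_{\mathbb R}(\bar{\mathcal N}-1)\,dJ. \tag{6}
$$

For an S-shaped bifurcation curve, this is the length of the interval between the two folds. In general, couplings with $2k+1$ states are counted $k$ times. Both counts are odd for almost every $J$, so the set of couplings at which the network has several steady states has measure at most $W$.

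**Theorem 1.** *Suppose $\phi(\mathcal E)>0$.*

*(a) $W\le\bar W$, with strict inequality whenever $0<\bar W<\infty$.*

*(b) If mean-field theory has exactly one fixed point for every $J$, then $\mathcal J$ is strictly increasing, and the network has exactly one steady state for every $J$.*

*(c) Move the reset through values $R\le\mathcal E$ allowed by the standing assumption, keeping $\phi$ and $\mathcal E$ fixed. Then $\bar W$ does not change, and $W$ does not increase as $R$ is lowered.*

The proof is in Appendix B. It needs no assumption on the curvature of $\phi$, although the sign of the one-loop rate correction depends on that curvature.

#### 1. Threshold power-law intensity

Let $\phi(v)=\lfloor v-1\rfloor_+^\alpha$ and $\eta=\mathcal E-1>0$. With $c=v-1$,

$$
\bar J=1+c+(c-\eta)c^{-\alpha}.
$$

This function is strictly increasing if $\alpha\le1$. For $\alpha>1$, it is strictly increasing at and beyond the mean-field cusp of Ref. [4],

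$$
\mathcal E\ \ge\ 1+\Big(\frac{\alpha-1}{\alpha+1}\Big)^{1+1/\alpha}. \tag{7}
$$

In these cases the network has a unique steady state at every coupling. Between the threshold and the cusp, $\bar W$ is the width of the mean-field high–low bistable interval, and the exact multistable set has strictly smaller measure.

For $\alpha>1$, the bound is attained asymptotically at threshold. The function $(c-\eta)c^{-\alpha}$ rises to its maximum $\kappa\eta^{1-\alpha}$ at $c=\alpha\eta/(\alpha-1)$, where $\kappa=(\alpha-1)^{\alpha-1}\alpha^{-\alpha}$, and then falls to zero. Moreover $T(C)\ge1/\phi(C)$ and $\mathcal J(2)\le T(2)$. Each width equals the total descent of its curve (Appendix B), so for $\eta<1-1/\alpha$,

$$
\kappa\eta^{1-\alpha}-T(2)\ \le\ W\ \le\ \bar W\ \le\ \kappa\eta^{1-\alpha}. \tag{8}
$$

Hence $W/\bar W\to1$ as $\mathcal E\downarrow1$, and Theorem 1(a) cannot be improved by a constant factor. It also follows that the network has several steady states at some superthreshold input if and only if $\alpha>1$.

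For $\mathcal E<1$, Theorem 1 does not apply. Here we compare the onset couplings for self-sustained activity, $\inf\mathcal J$ and $\inf\bar J$. We have $B=(C-\mathcal E)\ln\frac{C}{C-1}-1>-1$. If $\mathcal E\le\frac12$ then $B>0$, because the weight $1/(C-v)$ increases with $v$. Equation (5) therefore gives

$$
\inf\mathcal J\ge\inf\bar J\quad(\mathcal E\le\tfrac12),\qquad \inf\mathcal J\ge\inf\bar J-1\quad(\mathcal E<1). \tag{9}
$$

#### 2. Exponential intensity

For $\phi(v)=e^{v-\theta}$, Theorem 1 applies at every input. Here $\bar J'=1+(1-v+\mathcal E)e^{\theta-v}$, so $\bar J$ is strictly increasing exactly when

$$
\mathcal E\ge\theta-2. \tag{10}
$$

At these inputs the network has one steady state for every coupling. At every smaller input, its multistable set has measure strictly less than the length of the mean-field bistable interval found in Ref. [4].

### C. Excitatory-inhibitory and clustered networks

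In the excitatory-inhibitory network of Ref. [4], both populations receive the same net input, and $g$ is the relative strength of inhibition. The steady states solve Eqs. (2) and (3) with $J$ replaced by $J(1-g)$. Theorem 1 holds with this effective coupling as the control parameter.

Part (b) also extends to arbitrary excitatory connectivity. Suppose each cluster $\mu$ has an intensity and an input satisfying its hypotheses. Then *the clustered network has at most one steady state for every nonnegative coupling matrix $\mathbf J$.*

This follows from the standard subhomogeneity argument [8]. Strict monotonicity of $\mathcal J_\mu$ gives $F_\mu(\mathcal E_\mu+sx)<sF_\mu(\mathcal E_\mu+x)$ for $s>1$ and $x\ge0$. Given two distinct steady rate vectors, label them so that $s=\max_\mu r_\mu/r'_\mu>1$. Then for every $\mu$,

$$
r_\mu\le F_\mu\big(\mathcal E_\mu+s(\mathbf Jr')_\mu\big)<s\,r'_\mu ,
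$$

which contradicts the definition of $s$.

### D. Impact of fluctuations on the phase boundaries

Theorem 1 bounds the length of the multistable set but does not place it inside the mean-field one. To measure its displacement, let $J_c$ be the infimum of the couplings at which the network has several steady states for some input.

**Theorem 2.**

*(a) Let $\phi(v)=\lfloor v-1\rfloor_+$. There is $J_1\in(1,2)$ with the following property. For each $J\in(1,J_1)$ and all $\mathcal E<1$ sufficiently close to $1$, the network has a stable active state as well as the stable quiescent state. Mean-field theory has only the quiescent state at these parameters.*

*(b) For $\phi(v)=e^{v-\theta}$, we have $J_c\sim4\ln\theta$ as $\theta\to\infty$.*

*(c) For $\phi(v)=\lfloor v-1\rfloor_+^\alpha$, we have $J_c\sim4(\ln\alpha)/\alpha$ as $\alpha\to\infty$.*

The proofs are in Appendices C and D.

In case (a), mean-field theory requires $J>2+2\sqrt{1-\mathcal E}$ for bistability, and the one-loop theory requires $J>9/4+\sqrt{5(1-\mathcal E)}$ [3]. Close to threshold, the one-loop correction therefore moves the boundary in the wrong direction. The value $J=1$ matches the critical coupling found by Robert and Touboul [5] for a linear intensity whose threshold lies at the reset.

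The mean-field values in cases (b) and (c) are $\theta+2$ and $2+o(1)$, respectively [4]. The discrepancy arises because mean-field theory charges each spike the full distance from threshold to reset. A neuron that fires slowly recovers this distance through its leak, at the cost of a delay that is only logarithmic.

Parts (b) and (c) count steady states. We make no claim about their stability under pulse coupling; steep intensities can produce oscillations [6].

### E. Impact of fluctuations on the number of stable states

At a single point of the phase diagram, whether mean-field uniqueness guarantees exact uniqueness depends on how low the intensity is allowed to fall.

**Theorem 3.**

*(a) Suppose $\phi\ge1$ on $\mathbb R$. At any $(\mathcal E,J)$ where mean-field theory has exactly one fixed point, the network has exactly one steady state.*

*(b) For every $\lambda\in(0,1)$ and every $k\ge1$, there are a smooth, increasing, convex intensity $\phi>\lambda$ and an input $\mathcal E$ with the following property. At $J=1$, mean-field theory has a single, globally attracting fixed point, while the network has at least $k$ stable steady states.*

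The proof is in Appendix E. The condition $\phi\ge1$ appears in the work of Cormier [7, Theorem 21], who showed under regularity assumptions that it gives uniqueness for all $J>0$ when $\mathcal E\ge0$. Part (a) adds a comparison that also holds for inputs below the reset.

The constant $1$ can be read from the stationary voltage density [6]. For $v$ between $0$ and $C$, it is

$$
p_C(v)=\frac{F(C)}{|C|}\exp\Big(-\int_0^v\frac{\phi(u)-1}{C-u}\,du\Big). \tag{11}
$$

When $\phi(C)<1$, this density diverges at $v=C$. The rate is then sensitive to fine features of $\phi$ near $C$, whereas mean-field theory evaluates $\phi$ only at $\bar V$. Our construction uses this sensitivity, and the states it produces are closely spaced.

## III. Discussion

We compared the exact phase diagram of a large sLIF network with the deterministic diagram of Ref. [4]. Fluctuations can create stable states at parameters where mean-field theory is monostable, and they already do so for the threshold-linear intensity. At an input where the neurons can fire on their own, however, any excess of steady states at some couplings is offset by a deficit at others. Mean-field theory thus gives a rigorous upper bound on the width of the multistable set, even when it misjudges the location of that set by an unbounded factor.

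The bound has a consequence for models of up and down states. The width $W$ limits how far the recurrent coupling can drift while two active states continue to coexist. For superlinear power laws and exponentials, the mean-field high–low interval always overstates this tolerance.

Several questions remain open. We have not proved that these two families have at most three exact steady states, and Theorem 3(b) shows that convexity alone cannot give such a bound. Nor have we located the weakest coupling at which steep intensities give two *stable* states under pulse coupling. Finally, our results concern the infinite network and do not give switching times at finite size.

## Appendix A: The spike-triggered average

**Regularity.** We have $T(C)=\int_0^\infty e^{-\Lambda(s)}ds$. For $C\ne0$,

$$
\Lambda(s)=\int_0^{V(s)}\frac{\phi(u)}{C-u}\,du,
$$

so $\Lambda(s)$ is $C^1$ in $C$. If $0\in I$, this also holds at $C=0$, because $\phi$ is then $C^1$ everywhere. Locally uniformly in $C\in I$, there is a constant $K$ with $0\le\partial_C\Lambda\le K(1+s)$ and $\Lambda\ge s/K-K$. Hence $T\in C^1(I)$ and $T'\le0$.

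**Monotonicity of the spike voltage.** The voltage $U=U_\xi(C)$ lies in $I$, between $0$ and $C$. For $C\neq0$ it solves

$$
\int_0^U\frac{\phi(u)}{C-u}\,du=\xi. \tag{A1}
$$

For $C>0$, the left side is strictly increasing in $U$ and strictly decreasing in $C$ wherever it is positive. For $C<0$, both monotonicities are reversed. Also $|U|\le|C|$. So $U_\xi(C)$ is continuous in $(\xi,C)$ and strictly increasing in $C$ throughout $I$. Equation (A1) also shows that $U_\xi(C)\to\infty$ as $C\to\infty$.

**Proof of Eq. (5).** The interval $S$ has density $\phi(V(s))e^{-\Lambda(s)}$. Therefore

$$
\mathbb E\,g(U)=\mathbb E\int_0^S g(V)\,\phi(V)\,dt \tag{A2}
$$

whenever $g\phi$ is bounded between $0$ and $C$. Integrating $\dot V=C-V$ over one interval gives

$$
(C-\mathcal E)S=U+\int_0^S(V-\mathcal E)\,dt. \tag{A3}
$$

The passage through the region where $\phi=0$ is deterministic and contributes $B(C)$ to the integral. By Eq. (A2), the rest of the integral has expectation $\mathbb E[(U-\mathcal E)/\phi(U)]$. This proves Eq. (5).

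Stationary averages are given by $\langle g\rangle_C=F\,\mathbb E\int_0^Sg(V)\,dt$, which yields Eq. (11). Taking $g=1$ and $g(v)=v$ in Eq. (A2) gives $\langle\phi\rangle_C=F$ and $\langle v\phi\rangle_C=C-\langle v\rangle_C$. Hence

$$
\langle f\rangle_C=\mathcal E+JF(C)-C. \tag{A4}
$$

## Appendix B: Proof of Theorem 1

**Widths are total descents.** For a function $h$ on an interval, let

$$
D[h]=\sup\sum_i\,[h(a_i)-h(b_i)],
$$

where the supremum runs over finite families of disjoint intervals $[a_i,b_i]$. If $h$ is $C^1$, then $D[h]=\int\lfloor-h'\rfloor_+$.

Suppose also that $h$ tends to $-\infty$ and $+\infty$ at the left and right ends of $I$. By Sard's theorem, almost every level $J$ is a regular value. Its preimages are then finite in number and have alternating slopes, the first and last being positive. If there are $n$ of them, $(n-1)/2$ have negative slope. The change-of-variables formula on $\{h'<0\}$ gives $\frac12\int(n-1)\,dJ=D[h]$.

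The curve $\bar J$ has these limits because $\mathcal E\in I$. For $\mathcal J$, the right limit follows from $CT\ge\mathbb EU\to\infty$. The left limit follows from $T\ge1/\phi(C)$ if $v_0$ is finite, and otherwise from $T\ge1/\phi(0)$ for $C<0$. Thus

$$
W=D[\mathcal J],\qquad\bar W=D[\bar J].
$$

Both curves have positive derivative to the left of $\mathcal E$.

**Part (a).** Since $\mathcal E>v_0$, the function $B$ is nondecreasing. Let $O=\{\mathcal J'<0\}$. Apply Eq. (5) at the endpoints of finitely many disjoint intervals in $O$, whose images under $U_\xi$ are also disjoint. Taking the supremum gives

$$
W\le\mathbb E\int_{U_\xi(O)}\lfloor-\bar J'(v)\rfloor_+\,dv\le\bar W. \tag{B1}
$$

Now let $0<\bar W<\infty$, and choose $v\ne0$ with $\bar J'(v)<0$. Choose $C^*$ such that $v$ lies strictly between $0$ and $C^*$, and $\mathcal J'(C^*)>0$. This is possible for $v>0$ because $\mathcal J\to\infty$, and for $v<0$ because $\mathcal J'>0$ to the left of $\mathcal E$.

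By Eq. (A1), $U_{\xi^*}(C^*)=v$ for some $\xi^*>0$. For $\xi$ near $\xi^*$, the map $U_\xi$ sends a small neighborhood of $C^*$ onto an interval that misses $U_\xi(O)$ and on which $\bar J'<0$. The integral in Eq. (B1) is therefore less than $\bar W$ with positive probability. So $W<\bar W$.

**Part (b).** The hypothesis says that $\bar J$ is strictly increasing. By Eq. (5), so is $\mathcal J$, and it maps $I$ onto $\mathbb R$.

**Part (c).** With reset $R$, the mean-field curve is $\bar J-R$, whose descent does not depend on $R$. For the network, the analogue of Eq. (A3) gives

$$
K_R(C):=\mathcal J_R(C)+R=\mathbb E\Big[U+\int_0^S(V-\mathcal E)\,dt\Big].
$$

Only $C>\mathcal E$ contributes to its descent. Let $R'<R\le\mathcal E<C$, and start a neuron at $R'$, with spike voltage $U_\xi(C)$. If it reaches $R$ without spiking, it continues as a neuron started at $R$. Applying Eq. (A2) below $R$ gives

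$$
K_{R'}(C)=\mathbb E\,k_\xi(C)+\int_{[R',R]\setminus I}\frac{v-\mathcal E}{C-v}\,dv,
$$

where $k_\xi(C)=\bar J(U_\xi(C))$ if $U_\xi(C)<R$, and $k_\xi(C)=K_R(C)$ otherwise.

The integral is nondecreasing in $C$. The first alternative for $k_\xi$ holds on an initial interval of $C$, where $k_\xi$ is increasing and below $R$. After that, $k_\xi=K_R>R$. Hence $D[k_\xi]\le D[K_R]$, and averaging gives $D[K_{R'}]\le D[K_R]$. ∎

## Appendix C: Minimal coupling for steep intensities

Extend $F$ by zero outside $I$. Several steady states exist for some input exactly when $C-JF(C)$ is not injective. This function is continuous and tends to $-\infty$ as $C\to-\infty$, so

$$
J_c=\frac1{\sup F'}=\inf_{C\in I}\frac{T^2}{|T'|}.
$$

Theorem 1 controls large $C$. Let $\mathcal E_*$ be an input satisfying the hypotheses of part (b). Then $(C-\mathcal E_*)T$ is increasing, so $(C-\mathcal E_*)|T'|\le T$. Consequently, for $C\ge C_1>\mathcal E_*$,

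$$
T^2/|T'|\ \ge\ (C-\mathcal E_*)\,T(C)\ \ge\ (C_1-\mathcal E_*)\,T(C_1). \tag{C1}
$$

For smaller $C$ we use the following estimate.

**Lemma 1.** *Consider the hazard $y\,g(t)$, where $y>0$, $M\ge1$, and $g(t)$ is either $\exp(-Me^{-t})$ or $(1-e^{-t})^M$. Let $\Lambda$ be its integral, and put $T_0=\int_0^\infty e^{-\Lambda}ds$ and $A=\int_0^\infty\Lambda e^{-\Lambda}ds$. Then*

$$
\frac1y\le A\le T_0-\ln\frac{M}{1+y},\qquad \frac1y\le T_0\le\frac1y+1+\ln M .
$$

*Proof.* We have $A=\mathbb E[\Lambda(S)/(y\,g(S))]$. Both lower bounds follow from $g\le1$.

Put $x(t)=Me^{-t}$. In both cases, $g\,e^{x}$ is nondecreasing in $t$ and at most $1$. With $X=x(S)$, this gives

$$
\frac{\Lambda(S)}{y\,g(S)}\le e^X\!\int_X^\infty\frac{e^{-u}}u\,du\le\ln\Big(1+\frac1X\Big)=S-\ln\frac M{1+X}.
$$

The middle inequality is Eq. 5.1.20 of Ref. [9]. Also $\mathbb EX\le y\int_0^\infty xe^{-x}dt\le y$. Jensen's inequality now gives the upper bound on $A$.

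Finally, $T_0=1/y+\int_0^\infty(1-g)e^{-\Lambda}dt$. The bound on $T_0$ follows from $1-g\le\min(1,x)$. ∎

### 1. Exponential intensity

Put $L=\ln\theta$ and $y=e^{C-\theta}$. For $C\ge1$, the lemma applies with $M=C$ and $T=T_0$. For every $C$ we have $\partial_C\Lambda\le\Lambda$, and so $|T'|\le A=\mathbb E[\xi/\phi(U)]$.

For the upper bound on $J_c$, take $y=\sigma/L$ with $\sigma$ fixed. The lemma gives $LF\to\sigma/(1+\sigma)$. Here $C=\theta-\ln L+\ln\sigma$, and the limit has slope $1/4$ in $\ln\sigma$ at $\sigma=1$. The mean value theorem gives $\liminf L\sup F'\ge1/4$.

For the lower bound, we consider four ranges of $C$.

- If $C\ge\theta+2$, use Eq. (C1) with $\mathcal E_*=\theta-2$. It gives $T^2/|T'|\ge4T(\theta+2)\ge4L-O(1)$.
- If $\theta/2\le C\le\theta+2$, the lemma gives $T\ge A+\ell$ with $\ell=L-O(1)$. Hence $T^2/A\ge4\ell$.
- If $0\le C\le\theta/2$, the hazard is nondecreasing in time, so $A\le T$. Hence $T^2/A\ge1/y\ge e^{\theta/2}$.
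- If $C<0$, the hazard exceeds $y$, so $A\le1/y$. Convexity of $\phi$ gives $\Lambda(s)-ys\le\int_C^0\frac{\phi(u)-\phi(C)}{u-C}\,du\le\phi(0)\le1$. Hence $T\ge e^{-1}/y$ and $T^2/A\ge e^{\theta-2}$.

This proves Theorem 2(b).

### 2. Threshold power-law intensity

Put $L=\ln\alpha$ and $c=C-1$. The voltage reaches threshold at time $\ln(1+1/c)$. After that, the lemma applies with $M=\alpha$ and $y=c^\alpha$. Thus

$$
T=\ln(1+1/c)+T_0,\qquad |T'|=\frac{\alpha A}c+\frac1{c(1+c)}\le\frac\alpha c\,(A+1).
$$

At $y=\sigma/L$ we have $c\to1$, and again $LF\to\sigma/(1+\sigma)$. Increments of $C$ are now asymptotic to increments of $(\ln\sigma)/\alpha$. Hence $J_c\le(4+o(1))L/\alpha$.

For the lower bound, Eq. (7) allows $\mathcal E_*=2$. With $C_1=2+4/\alpha$, Eq. (C1) gives $T^2/|T'|\ge(4L-O(1))/\alpha$ for $C\ge C_1$. For $C\le C_1$ we have $y\le e^4$, so $T\ge(A+1)+\ell$ with $\ell=L-O(1)$. Therefore

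$$
T^2/|T'|\ \ge\ \frac c\alpha\,\max\big(4\ell,\;c^{-\alpha}\big).
$$

If $c\ge\alpha^{-1/\alpha}$, the first entry gives $(4-o(1))L/\alpha$. Otherwise the second gives at least $\alpha^{-1/\alpha}$, which tends to $1$. This proves Theorem 2(c). ∎

## Appendix D: Stability under pulse coupling

Write $X_t(v)=C-(C-v)e^{-t}$ for the flow between spikes.

**Lemma 2.** *Consider a sequence of active steady states, along which $\phi$, $\mathcal E$ and $J$ may vary. Suppose that, for fixed $K$ and $\mu\ge0$:*

- *$0<C\le K$, and $\phi$ is $K$-Lipschitz on $[0,C]$;*
- *$J\to1$, $\phi(0)\to\mu$ and $\phi(C)\to\mu$;*
- *$\langle\phi'(X_t)\rangle_C\to1+\mu$ for each $t$.*

*Then, far enough along the sequence, every state with $JF'(C)<1$ is stable.*

*Proof.* On $[0,C]$, the backward equation is

$$
\partial_th_t=(C-v)\,\partial_vh_t-\phi\,[h_t-h_t(0)],\qquad h_0=\phi .
$$

Differentiate it in $v$ and integrate along characteristics. With $q_t=\partial_vh_t$, this gives

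$$
q_t=G_t\phi'-\int_0^tG_{t-s}\big[\phi'\,(h_s-h_s(0))\big]\,ds, \tag{D1}
$$

where $G_tq=q(X_t)\exp[-t-\int_0^t\phi(X_s)\,ds]$. For Lipschitz $\phi$, Eq. (D1) holds for almost every $v$, by smooth approximation.

Let $n(t)=\int_0^C|q_t|\,dv$, which bounds the oscillation of $h_t$. Let

$$
\gamma(t)=\int_0^CG_t\phi'\,dv\le\phi(C)-\phi(X_t(0))\le\min\{\phi(C)-\phi(0),\,K^2e^{-t}\}.
$$

In the norm $\|u\|=\int_0^\infty e^{t/2}|u|\,dt$, we have $\|\gamma\|\to0$. Equation (D1) gives $n\le\gamma+\gamma*n$. Hence eventually $\|n\|\le\|\gamma\|/(1-\|\gamma\|)$, which tends to $0$.

The last term of Eq. (D1) is bounded, uniformly in $v$, by the convolution of $Ke^{-t}$ with $n$. The average $\langle G_t\phi'\rangle_C$ is at most $Ke^{-t}$ and converges pointwise to $ae^{-at}$, where $a=1+\mu$. So $\|\Theta-ae^{-at}\|\to0$, and

$$
\Delta(z)\to\frac z{z+a}\qquad\text{uniformly on }\operatorname{Re}z\ge-\tfrac12 .
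$$

By Rouché's theorem, $\Delta$ eventually has exactly one zero in this half-plane. Also $\Delta(-\frac14)<0$ eventually. If $\Delta(0)>0$, that zero therefore lies in $(-\frac14,0)$, and the state is stable.

It remains to check that $\Delta(0)=1-JF'(C)$. For $0<C'<C$, stationarity at input $C'$ gives

$$
\partial_t\langle h_t\rangle_{C'}=(C-C')\langle q_t\rangle_{C'}.
$$

As $t\to\infty$ we have $h_t\to F(C)$ uniformly, because $\langle h_t\rangle_C=F(C)$ and the oscillation of $h_t$ tends to zero. So $F(C)-F(C')=(C-C')\langle Q\rangle_{C'}$, where $Q=\int_0^\infty q_t\,dt$ is bounded. As $C'\uparrow C$, the densities in Eq. (11) converge in $L^1$ by Scheffé's lemma. Hence $F'(C)=\int_0^\infty\Theta\,dt$. ∎

**Proof of Theorem 2(a).** First take $\mathcal E=1$ and put $c=C-1$. Then $\bar J(v)=v+1$ and $B'>0$, so Eq. (5) gives $\mathcal J'>0$. Lemma 1 with $M=1$ gives $1/c\le T_0\le1/c+1$, so $\mathcal J=cT\to1$ as $c\downarrow0$.

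Each $J>1$ therefore has an active state with $JF'<1$, and $c\to0$ as $J\downarrow1$. By the implicit function theorem, this state persists, with $JF'<1$, for $\mathcal E$ slightly below $1$.

Lemma 2 applies with $\mu=0$ along any sequence with $c\to0$ and $J\to1$. Indeed, $\langle\phi'(X_t)\rangle_C$ lies between $1$ and the fraction of time spent above threshold, which is $T_0/T\to1$. The state is therefore stable when $J$ is close to $1$ and $\mathcal E$ is then taken close to $1$.

Finally, $\bar J(v)>v+1>2$ on $I$ whenever $\mathcal E<1$. So mean-field theory has no active state at these parameters. ∎

## Appendix E: Proof of Theorem 3

### 1. Intensities at least one

We use a likelihood-ratio argument, the simplest case of variation diminishing [10]. A steady state exists because $\mathcal J$ maps $I$ onto $\mathbb R$. By Eq. (A4), the steady states are the zeros of $C\mapsto\langle f\rangle_C$.

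Let $\bar V$ be the only zero of $f$. Then $f>0$ to its left and $f<0$ to its right. If $\bar V=0$, the only steady state is $C=0$. If $\bar V>0$, then $\langle f\rangle_C>0$ for $C\le\bar V$, while for $C>\bar V$,

$$
\frac{\langle f\rangle_C}{p_C(\bar V)}=\int_0^Cf(v)\exp\Big(-\int_{\bar V}^v\frac{\phi(u)-1}{C-u}\,du\Big)dv .
$$

Since $\phi\ge1$, the exponential weight is nonincreasing in $C$ where $f>0$ and nondecreasing in $C$ where $f<0$. The domain also grows into the region $f<0$. The integral is thus strictly decreasing in $C$, and vanishes at most once.

The case $\bar V<0$ follows by reflecting the voltage axis, since this argument does not use monotonicity of $\phi$.

### 2. Intensities that fall below one

**A continuum of steady states.** Fix $\mu\in(\lambda,1)$, $J=1$ and $\mathcal E=-\mu$. For $v<1$ we can write

$$
f=(1-v)(\phi-\phi_0),\qquad \phi_0(v)=\frac{v+\mu}{1-v}.
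$$

Choose a smooth $\phi_*>\lambda$ with positive first and second derivatives, such that $\phi_*=\phi_0$ on $[0,\frac12]$, $\phi_*>\phi_0$ for $v<0$, and $\phi_*<\phi_0$ on $(\frac12,1)$.

To construct it on the left, set $\phi_*'=\chi\phi_0'$. Here $\chi$ is smooth, positive and nondecreasing, equals $1$ exactly on $v\ge0$, and is small enough that $\int_{-\infty}^0\phi_*'<\mu-\lambda$. On the right, continue $\phi_*''$ as a smooth positive function that lies below $\phi_0''$ on $(\frac12,1)$.

The corresponding vector field $f_*$ is positive for $v<0$, zero on $[0,\frac12]$ and negative for $v>\frac12$. By Eq. (A4), every $C\in[0,\frac12]$ is a steady state.

**Splitting the continuum.** Take $\delta\in(0,\frac12)$ with $\phi_0(\delta)<1$, and points

$$
0<a<b_1<d_1<\dots<b_k<d_k<\delta .
$$

Let $\psi$ be smooth with compact support in $(-1,1)$. We require $\psi\ge0$ to the left of $a$ and $\psi\le0$ to the right, and that its only zero in $[0,\frac12]$ is a simple zero at $a$. Take its negative part so small that $\langle\psi\rangle_{b_j}>0$ for all $j$, where the averages use the intensity $\phi_*$.

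For each $j$, subtract from $\psi$ a smooth nonnegative bump of integral $m$, supported in $(d_j-\rho,d_j)$. The densities $p_{b_i}$ are bounded on these supports, uniformly for small $\rho$. We can therefore fix $m>0$ so that all the averages $\langle\psi\rangle_{b_j}$ stay positive.

By Eq. (11) and $\phi_*(d_j)<1$, we have $p_{d_j}(v)\to\infty$ as $v\uparrow d_j$. For small $\rho$ it follows that

$$
\langle\psi\rangle_{b_j}>0>\langle\psi\rangle_{d_j},\qquad j=1,\dots,k. \tag{E1}
$$

Now set $\phi=\phi_*+\epsilon\psi/(1-v)$. For small $\epsilon>0$, this intensity is smooth, increasing, convex and greater than $\lambda$. The inequalities (E1) persist when the averages use $\phi$, by dominated convergence.

The mean-field vector field is $f=f_*+\epsilon\psi$. It has a single zero, which is simple and globally attracting. By Eq. (A4), however,

$$
\mathcal E+F(C)-C=\epsilon\langle\psi\rangle_C
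$$

is positive at each $b_j$ and negative at each $d_j$.

By Sard's theorem, we can shift $\mathcal E$ to a nearby regular value of $C-F(C)$. A small enough shift preserves both these signs and the single simple zero of $f$. Each interval $(b_j,d_j)$ then contains a steady state with $F'<1$.

**Stability.** Let $\delta\to0$, choosing $\epsilon$ each time so that $\|\phi-\phi_0\|_{C^1[0,\delta]}\le\delta$. Then $\phi\to\mu$ and $\phi'\to1+\mu$ uniformly on $[0,\delta]$. By Lemma 2, all $k$ states are stable once $\delta$ is small enough. ∎
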